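\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The optimal local convergence rate to differential\\
Stackelberg equilibrium on Riemannian manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

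\begin{document}
\maketitle

\begin{abstract}
We determine how fast a deterministic gradient-based algorithm can converge locally to a
differential Stackelberg equilibrium of a zero-sum game on Riemannian manifold.
In terms of the condition numbers $\kappa_x,\kappa_y$ of the two players, the known rate of
$\tau$-GDA and of the asymptotic variant of $\tau$-SGA is $1-1/(32\kappa_x\kappa_y)$.
We run the latter algorithm with a large adjustment coefficient, outside the range analyzed so far,
and add momentum. For every choice of six bounds on the Hessian at the equilibrium, we obtain the rate
$(\sqrt{\kappa_*}-1)/(\sqrt{\kappa_*}+1)$ with an explicit number $\kappa_*$, using one partial gradient
of each player per iteration. We prove that no deterministic algorithm with this cost per iteration has a
smaller worst-case rate. In the setting above, the optimal rate is $1-(1+o(1))/\sqrt{\kappa_x\kappa_y}$.
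In general, $\kappa_*$ contains a term which is absent for Nash equilibrium, and which can square the
number of iterations. We also enlarge the admissible range of the learning rate ratio $\tau$.
\end{abstract}

\section{Introduction}

Let $f$ be a $C^2$ function on a product of two Riemannian manifolds, and consider the game
\[
\min_{x\in\cM_1}\max_{y\in\cM_2} f(x,y).
\]
Without convexity or concavity, a natural target for an algorithm is a differential Stackelberg
equilibrium (DSE) \cite{fiez2020,jin2020}. At such a point $f$ is strictly concave in $y$, and the
local value function $\max_y f$ is strictly convex. The function $f$ itself may be concave in $x$.
When it is also strictly convex in $x$, the point is a differential Nash equilibrium (DNE).

Gradient-descent-ascent with a large learning rate ratio $\tau$ ($\tau$-GDA) converges locally to a
DSE \cite{jin2020,fiez2021}. Let $L$ bound the blocks of the Hessian at the equilibrium, let $\mu_y$ and
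$\mu_x$ be the two curvatures just mentioned, and put $\kappa_x=L/\mu_x$, $\kappa_y=L/\mu_y$.
Li et al.\ \cite{li2022} showed that $\tau$-GDA and extra-gradient need an order of
$\kappa_x\kappa_y\log(1/\epsilon)$ iterations in Euclidean space. S.~Zhang \cite{zhang2025} carried the
analysis of $\tau$-GDA to manifolds, and treated a one-sided form of symplectic gradient adjustment
\cite{balduzzi2018}, called Asymptotic $\tau$-SGA. The best rate given by the main theorems of that work
\cite[Theorems 3.2 and 3.4]{zhang2025} is $1-1/(32\kappa_x\kappa_y)$.

Faster methods are known under stronger assumptions or with a stronger oracle (Table \ref{tbl}).
Momentum accelerates local convergence to a DSE if one can invert the Hessian in $y$
\cite{wang2020,zhang2020newton}. For Euclidean strongly convex-concave games, the optimal order is
$\sqrt{\kappa_x\kappa_y}$ \cite{ibrahim2020,zhang2022lower,kovalev2022}, and it has recently been reached
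by a single-loop method \cite{zhangxu2026}. For bilinear coupling, the optimal order is known with
separate constants for each block \cite{zhang2022lower,kovalev2022apdg}. Leading constants for
convex-concave quadratics are studied in \cite{shugart2025}. These results on convex-concave games do not
cover a DSE at which $f$ is non-convex in $x$. There, nested proximal schemes in the style of
\cite{lin2020} suggest the order $\sqrt{\kappa_x\kappa_y}$ up to logarithms in Euclidean space.
To our knowledge, neither the exact optimal rate nor its dependence on the non-convexity has been
determined. This article determines both.

\begin{table}[t]
\centering
\caption{Related works. The last column is the coefficient of $\log(1/\epsilon)$ in the number of
iterations, with a common bound $L$ on the three blocks of the Hessian.}
\label{tbl}
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\toprule
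Reference & Class of problem & Algorithm & Iterations\\
\midrule
\cite{li2022} & DSE, Euclidean & $\tau$-GDA, extra-gradient & $O(\kappa_x\kappa_y)$\\
\cite{zhang2025} & DSE, Riemannian & $\tau$-GDA, Asymptotic $\tau$-SGA & $O(\kappa_x\kappa_y)$\\
\cite{kovalev2022,zhangxu2026} & strongly convex-concave, Euclidean & first-order &
$O(\sqrt{\kappa_x\kappa_y})$\\
\cite{ibrahim2020,zhang2022lower} & strongly convex-concave, Euclidean & lower bound &
$\Omega(\sqrt{\kappa_x\kappa_y})$\\
\midrule
This work & DSE, Riemannian & single loop, and lower bound & $(1+o(1))\sqrt{\kappa_x\kappa_y}$\\
\bottomrule
\end{tabular}}
\end{table}

Section \ref{sec:dse} defines a class of equilibria and its condition number $\kappa_*$.
Section \ref{sec:algo} analyzes Asymptotic $\tau$-SGA with and without momentum.
Section \ref{sec:lower} gives the lower bound. The proofs are in the appendix.
Our contributions are the following.

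$\bullet$ We prove the local rate $\rho_*=(\sqrt{\kappa_*}-1)/(\sqrt{\kappa_*}+1)$ for every DSE in the
class, on any manifold and with any retraction and vector transport (Theorem \ref{thm:rate}).
In the setting of \cite[Theorem 3.2]{zhang2025}, $\kappa_*\le4\kappa_x\kappa_y+\kappa_x+3\kappa_y$.

$\bullet$ We prove a lower bound with the same number $\rho_*$, for all values of the parameters and all
deterministic algorithms (Theorem \ref{thm:lower}). It shows that a DSE can be polynomially harder to
find than a DNE with the same smoothness and curvature constants.

$\bullet$ We give one condition on $\tau$ which is valid for every adjustment coefficient $\theta\ge0$
(Theorem \ref{thm:range}). It contains the ranges of \cite{zhang2025}, and it allows every $\tau>0$ once
$\theta\ge1/\mu_y$.

Several tools are borrowed. For $\theta\ge1/\mu_y$, the linearized adjustment is the transformation of
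Bramble and Pasciak \cite{bramble1988} for saddle point systems, and the reality of its spectrum is their
observation; see \cite{tani2013} for refined spectral estimates. Making the spectrum of a game real and
then applying Polyak's momentum \cite{polyak1964} is an idea of \cite{azizian2020}. Our choice of $\tau$
balances two extreme eigenvectors, as in the diagonal scaling of Forsythe and Straus \cite{forsythe1955}.
The lower bound uses tridiagonal chains and adversarial rotations
\cite{nesterov2004,nemirovsky1992,zhang2022lower}. What we add is the exact worst-case spectral interval
over a class with an indefinite Hessian in $x$, and a chain which shows that this interval limits every
algorithm.

\section{Differential equilibrium on Riemannian manifold}
\label{sec:dse}

\subsection{A class of differential Stackelberg equilibria}

We write $p=(x,y)$, $\delta=\grad_xf$ and $\eta=\grad_yf$. The cross-gradient
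$\tilde B(p)=D_y\delta(p)$ maps $T_y\cM_2$ to $T_x\cM_1$. At a critical point $p^*$ we set
\[
A=-\Hess_yf(p^*),\qquad B=\tilde B(p^*),\qquad C=\Hess_xf(p^*),\qquad S=C+BA^{-1}B^\top .
\]
The point $p^*$ is a DSE if $A$ and $S$ are positive definite, and a DNE if $A$ and $C$ are.
Inequalities between self-adjoint maps are in the sense of quadratic forms.

\begin{definition}
Fix $0<\mu_x\le L_x$, $0<\mu_y<L_y$, $L_{xy}>0$ and $\nu\ge0$. The class $\cG$ consists of the triples
$(A,B,C)$, in all positive dimensions, such that
\begin{equation}\label{eq:class}
\mu_yI\le A\le L_yI,\qquad \|B\|\le L_{xy},\qquad (\mu_x-\nu)I\le C\le L_xI,\qquad S\ge\mu_xI .
\end{equation}
A DSE is in $\cG$ if its triple is.
\end{definition}

Every DSE is in some class $\cG$. The parameter $\nu$ bounds the part of the curvature of the value
function which is due only to the response of $y$. For $\nu=0$ the class consists of DNE.
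The last condition in \eqref{eq:class} implies $C\ge(\mu_x-L_{xy}^2/\mu_y)I$, so all values
$\nu\ge L_{xy}^2/\mu_y$ give the same class.

\subsection{Condition number and examples}

For $a\in[\mu_y,L_y]$ let $g_a=\sqrt{a-\mu_y}$ and $b_a=\min(L_{xy},\sqrt{\nu a})$, and let
$\bar g=\sqrt{L_y-\mu_y}$.

\begin{definition}
The condition number of $\cG$ and the associated rate are
\begin{equation}\label{eq:kappa}
\kappa_*=\max_{\mu_y\le a\le L_y,\ \chi>0}\
\frac{L_x+\chi^2+(L_{xy}+\bar g\chi)^2/\mu_y}{\mu_x+(a/\mu_y)\,(\chi-b_ag_a/a)^2},
\qquad
\rho_*=\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}.
\end{equation}
\end{definition}

For fixed $a$, the supremum over $\chi$ is the larger root of the quadratic equation \eqref{eq:quad} with
$b=b_a$. Thus $\kappa_*$ is found by a search in one variable. The next proposition gives its size.

\begin{proposition}\label{prop:size}
The maximum in \eqref{eq:kappa} is attained and $\kappa_*>1$. Let $\kappa_x=L_x/\mu_x$ and
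$\kappa_y=L_y/\mu_y$.
\begin{itemize}
\item[a.] We have $\kappa_*\le\kappa_x+\kappa_y+(L_{xy}+\sqrt{\nu L_y})^2/(\mu_x\mu_y)$.
\item[b.] If $\nu\le L_{xy}^2/\mu_y$, then $K/5\le\kappa_*\le2K$, where
\begin{equation}\label{eq:K}
K=\frac{L_x}{\mu_x}+\frac{L_y}{\mu_y}+\frac{L_{xy}^2}{\mu_x\mu_y}+\frac{\nu L_y}{\mu_x\mu_y}.
\end{equation}
\item[c.] If $L_x=L_y=L_{xy}=L$ and $\nu=L+\mu_x$, then
$4\kappa_x\kappa_y-2\kappa_x\le\kappa_*\le4\kappa_x\kappa_y+\kappa_x+3\kappa_y$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:size}.

\paragraph{Example 1: a common smoothness constant.}
Part c is the class $\|A\|,\|B\|,\|C\|\le L$ of \cite{li2022} and \cite[Theorem 3.2]{zhang2025}.
It gives $\rho_*=1-(1+o(1))/\sqrt{\kappa_x\kappa_y}$ as $\min(\kappa_x,\kappa_y)\to\infty$.

\paragraph{Example 2: DSE versus DNE.}
The first three terms of \eqref{eq:K} form the known condition number of strongly convex-concave games
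with bilinear coupling \cite{zhang2022lower,kovalev2022apdg}. The fourth one can dominate them.
Take $\mu_x=\mu_y=1$, $L_x=L_y=R>1$ and $L_{xy}=\sqrt R$. Then $K=3R$ for $\nu=0$, whereas $K=3R+R^2$ for
$\nu=R$. In both classes $\|C\|\le R$.

\section{Min-max algorithms for differential equilibrium}
\label{sec:algo}

\subsection{Local convergence of $\tau$-SGA with momentum}

Fix a learning rate $\gamma>0$, a ratio $\tau>0$ and a coefficient $\theta\ge0$.
Let $\cR=\cR_1\times\cR_2$ be a retraction on $\cM_1\times\cM_2$. We use the vector field
$\xi=\gamma(-\zeta,\tau\eta)$, where $\zeta$ is one of
\begin{equation}\label{eq:zeta}
\zeta(p)=\delta(p)+\theta\tilde B(p)[\eta(p)],\qquad\qquad
\zeta(p)=\grad_xf\bigl(x,\cR_{2,y}(\theta\eta(p))\bigr).
\end{equation}
With the first choice, the iteration $p\mapsto\cR_p(\xi(p))$ is the Asymptotic $\tau$-SGA of
\cite{zhang2025}, and $\theta=0$ gives $\tau$-GDA. The second choice is a look-ahead gradient in the
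sense of \cite{zhanglesser2010}. It lies in $T_x\cM_1$ without any transport and needs no second
derivative. All our results hold for both choices.

\paragraph{Algorithm.}
Let $\cT$ be a vector transport associated with $\cR$ \cite[Definition 8.1.1]{absil2008}. That is,
$\cT_vw\in T_{\cR_p(v)}(\cM_1\times\cM_2)$ is smooth in $(p,v,w)$, linear in $w$, and $\cT_0w=w$.
On an embedded submanifold, projection onto the new tangent space is an example.
Given $\beta\in[0,1)$, start from $p(0)$ and $m(0)=0$, and iterate
\begin{equation}\label{eq:algo}
v(t)=\xi(p(t))+\beta m(t),\qquad p(t+1)=\cR_{p(t)}(v(t)),\qquad m(t+1)=\cT_{v(t)}v(t).
\end{equation}

Let $d$ be the Riemannian distance. We say that \eqref{eq:algo} \emph{converges locally to $p^*$ with rate
$\rho<1$} if, for each $\epsilon>0$, there are a neighborhood of $p^*$ and a constant $c$ such that
\[
d(p(t),p^*)\le c\,(\rho+\epsilon)^t\,d(p(0),p^*)
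\]
for all $t\ge0$ and all $p(0)$ in the neighborhood. The rate is governed by
\begin{equation}\label{eq:N}
N=\begin{pmatrix}C+\theta BB^\top&B(I-\theta A)\\-\tau B^\top&\tau A\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:local}
Let $p^*$ be a critical point of $f\in C^2$. The update \eqref{eq:algo} is differentiable at $(p^*,0)$.
The eigenvalues of its derivative are the roots of
\begin{equation}\label{eq:roots}
z^2-(1+\beta-\gamma\lambda)z+\beta=0,
\end{equation}
where $\lambda$ runs over the eigenvalues of $N$. If all these roots have modulus at most $\rho<1$, then
\eqref{eq:algo} converges locally to $p^*$ with rate $\rho$.
\end{lemma}

The proof, in Appendix \ref{app:local}, applies the Ostrowski theorem in a chart, as in \cite{zhang2025}.

\subsection{The range of $\tau$ and $\theta$}

Let $\min(\theta,A^{-1})$ be the map obtained from $A$ by replacing each eigenvalue $a$ by
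$\min(\theta,1/a)$, and let
\[
S_\theta=C+B\min(\theta,A^{-1})B^\top .
\]

\begin{theorem}\label{thm:range}
Let $p^*$ be a DSE of $f\in C^2$, and let $\theta\ge0$. If $\tau>0$ and
\begin{equation}\label{eq:range}
\tau\lambda_{\min}(A)>-\lambda_{\min}(S_\theta),
\end{equation}
then every eigenvalue $\lambda$ of $N$ has positive real part. Hence, for $\beta=0$ and
$\gamma<\min_\lambda2\re\lambda/|\lambda|^2$, the algorithm converges locally to $p^*$ with rate
$\max_\lambda|1-\gamma\lambda|$. If $\theta\ge1/\lambda_{\min}(A)$, then \eqref{eq:range} holds for all
$\tau>0$.
\end{theorem}

The proof is in Appendix \ref{app:range}; it refines the Schur complement argument of
\cite{li2022,zhang2025}. In \cite[Theorem 3.4]{zhang2025} one assumes $\theta\le1/\lambda_{\max}(A)$ and
$\tau\lambda_{\min}(A)>\min(\|C\|,\|C+\theta BB^\top\|)$. For such $\theta$ we have
$S_\theta=C+\theta BB^\top\ge C$, so those assumptions imply \eqref{eq:range}.
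If both players have dimension one and $\theta A\le1$, then $\det N=\tau AS$ and
$\operatorname{tr}N=S_\theta+\tau A$, so \eqref{eq:range} is also necessary for the eigenvalues of $N$ to
have positive real part.

The theorem also accounts for an observation in \cite[Figure 1]{zhang2025}, where convergence is seen at
$\tau=10$ although the sufficient condition is $\tau>16.7$. In that example $C=-0.3$, $BB^\top\approx2.9$
and $\theta=0.15<1/\lambda_{\max}(A)$. Thus $S_\theta>0$, and every $\tau>0$ is admissible for the
asymptotic variant when $\gamma$ is small enough.

\subsection{The accelerated rate}

Let $(a_*,\chi_*)$ be a maximizer in \eqref{eq:kappa}. We choose
\begin{equation}\label{eq:tuning}
\theta=\frac1{\mu_y},\qquad
\Lambda_1=L_x+\theta L_{xy}(L_{xy}+\bar g\chi_*),\qquad
\Lambda_2=L_y+\frac{L_{xy}\bar g}{\chi_*},\qquad
\tau=\frac{\Lambda_1}{\Lambda_2}.
\end{equation}
These numbers depend only on the six parameters of $\cG$.

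\begin{theorem}\label{thm:rate}
Let $p^*$ be a DSE of $f\in C^2$ in the class $\cG$, and take $\theta,\tau$ as in \eqref{eq:tuning}.
Then the eigenvalues of $N$ are real and lie in $[\Lambda_1/\kappa_*,\Lambda_1]$. Moreover:
\begin{itemize}
\item[a.] For $\beta=0$ and $\gamma=2\kappa_*/((\kappa_*+1)\Lambda_1)$, the algorithm converges locally to
$p^*$ with rate $(\kappa_*-1)/(\kappa_*+1)$.
\item[b.] For $\beta=\rho_*^2$ and $\gamma=(1+\rho_*)^2/\Lambda_1$, it converges locally to $p^*$ with rate
$\rho_*$.
\item[c.] In case b, suppose that the spaces are Euclidean, $\cR_p(v)=p+v$, $\cT_vw=w$, and $f$ is
quadratic. Then for every $p(0)$ and every $t\ge0$,
\[
\|p(t)-p^*\|\le c_{\cG}\,(t+1)^3\rho_*^t\,\|p(0)-p^*\|,
\]
where $c_{\cG}$ depends only on the six parameters.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:rate}. In Example 1, part a already improves the rate
$1-1/(32\kappa_x\kappa_y)$ to $1-2/(9\kappa_x\kappa_y)$, and part b gives
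\[
\rho_*\le1-\frac{2}{1+\sqrt{4\kappa_x\kappa_y+\kappa_x+3\kappa_y}} .
\]

The square-root gain persists for the constants of \cite[Theorem 3.4]{zhang2025}. There
$L=\max(\|A\|,\|B\|,\|C+\theta'BB^\top\|)$ for some $0\le\theta'\le1/\lambda_{\max}(A)$,
$\mu_x=\min(L,\lambda_{\min}(S))$ and $\mu_y=\lambda_{\min}(A)$. We may take $L_x=L_{xy}=L$,
$L_y=\lambda_{\max}(A)$ and $\nu=\mu_x+L+\theta'\|B\|^2$, so that $\nu L_y\le3L^2$. If $L_y=\mu_y$, we
increase $L_y$ slightly. Since $2+(1+\sqrt3)^2<10$, Proposition \ref{prop:size}a gives
$\kappa_*\le10L^2/(\mu_x\mu_y)$.

The acceleration keeps the ability to reject some wrong critical points. Suppose that $A\ge\theta^{-1}I$
and that $S$ has a negative eigenvalue. Then $N$ has an eigenvalue $\lambda<0$ by Lemma \ref{lem:BP}.
The polynomial \eqref{eq:roots} equals $\gamma\lambda<0$ at $z=1$, so it has a root larger than $1$, and
the point is linearly unstable.

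\section{Optimality of the rate}
\label{sec:lower}

Euclidean spaces are Riemannian manifolds, so it suffices to prove a lower bound on
$\R^{d_1}\times\R^{d_2}$. We count the cost in rounds.

\begin{definition}
A deterministic algorithm of width $k$ starts from $p(0)$ and performs three steps in round $t\ge1$.
\begin{itemize}
\item[1.] It makes at most $k$ simultaneous queries, each of the form $\eta(p)$ or $D\eta(p)[w]$.
\item[2.] It makes at most $k$ simultaneous queries, each of the form $\delta(p)$ or $D\delta(p)[w]$.
\item[3.] It outputs a point $p(t)$.
\end{itemize}
The points $p$, the directions $w$ and the output are arbitrary functions of $p(0)$, of the parameters of
$\cG$, and of the answers obtained in all earlier steps.
\end{definition}

No linear span condition is imposed. One iteration of \eqref{eq:algo} is one round. It has width $2$ with
the first choice in \eqref{eq:zeta}, and width $1$ with the second. Any method which evaluates full
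gradients or Hessian-vector products can be simulated with one round per evaluation.

\begin{theorem}\label{thm:lower}
For every class $\cG$, all integers $T,k\ge1$ and every $\epsilon\in(0,1)$, there is $d_0$ with the
following property. Let $d_1,d_2\ge d_0$ and $\Delta>0$. For every deterministic algorithm of width $k$ and
every $p(0)$, there is a quadratic function on $\R^{d_1}\times\R^{d_2}$ whose unique critical point $p^*$
is a DSE in $\cG$, such that $\|p(0)-p^*\|=\Delta$ and
\[
\|p(t)-p^*\|\ge(1-\epsilon)\,\rho_*^t\,\Delta,\qquad 0\le t\le T .
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. The hard game interleaves two scalar games, namely those which
produce the two ends of the interval in Theorem \ref{thm:rate}. Since $\Delta$ is arbitrary, a good
initialization does not avoid the bound. Together with Theorem \ref{thm:rate}c, we obtain the minimax rate.

\begin{corollary}
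Fix $k\ge1$. Let $\mathcal E_T$ be the infimum, over deterministic algorithms of width $k$, of the supremum
of $\|p(T)-p^*\|/\|p(0)-p^*\|$ over all dimensions and all quadratic games with a DSE $p^*\ne p(0)$ in
$\cG$. Then
\[
\rho_*^T\le\mathcal E_T\le c_{\cG}(T+1)^3\rho_*^T,\qquad\text{and so}\qquad
\lim_{T\to\infty}\mathcal E_T^{1/T}=\rho_* .
\]
\end{corollary}

In Example 2, the optimal coefficient of $\log(1/\epsilon)$ is therefore of order $\sqrt R$ for DNE and of
order $R$ for DSE.

\section{Conclusion}

A one-sided gradient adjustment with $\theta=1/\mu_y$, followed by momentum, attains the best possible
worst-case local rate to a DSE. This rate does not depend on the curvature of the manifolds, on the
retraction or on the transport. Non-convexity in $x$ has a definite price, measured by the term
$\nu L_y/(\mu_x\mu_y)$ in the condition number.

The exact value $\rho_*$ refers to the rounds of Section \ref{sec:lower}. If full gradients are counted
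instead, our two bounds on the coefficient of $\log(1/\epsilon)$ differ by a factor of two. The lower bound
concerns deterministic algorithms in high dimension. The tuning uses the six parameters, and for
non-quadratic $f$ we do not estimate the region of attraction. Stochastic gradients and the convergence of
the two-sided $\tau$-SGA of \cite{zhang2025} are not treated here.

\appendix

\section{Notations}

In Appendices \ref{app:size}, \ref{app:rate} and \ref{app:lower} we have $\theta=1/\mu_y$, so that
$1+\theta g_a^2=\theta a$. For $a\in[\mu_y,L_y]$ and $b\ge0$, define two positive definite forms on $\R^2$:
\begin{align}
q_{a,b}(s,r)&=(\mu_x-b^2/a)s^2+r^2+\theta(bs-g_ar)^2=\mu_xs^2+\theta a\,(r-bg_as/a)^2,\label{eq:qab}\\
\bar q(s,r)&=L_xs^2+r^2+\theta(L_{xy}s+\bar gr)^2
=(L_x+\theta L_{xy}^2)s^2+\theta L_yr^2+2\theta L_{xy}\bar g\,sr.\label{eq:qbar}
\end{align}
The ratio in \eqref{eq:kappa} is $\bar q(1,\chi)/q_{a,b_a}(1,\chi)$. We also use the ridge regression
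identity: for any matrix $\Gamma$ and vector $w$,
\begin{equation}\label{eq:ridge}
\min_v\ \bigl(\|v\|^2+\theta\|w-\Gamma v\|^2\bigr)=\lb w,(\theta^{-1}I+\Gamma\Gamma^\top)^{-1}w\rb .
\end{equation}

\section{Proof of Proposition \ref{prop:size}}
\label{app:size}

\paragraph{The maximum.}
The ratio $\bar q/q_{a,b_a}$ is continuous on the product of $[\mu_y,L_y]$ and the unit circle, so it has a
maximum there. The coefficient of $sr$ is positive in $\bar q$ and non-positive in $q_{a,b_a}$. Hence
replacing $(s,r)$ by $(|s|,|r|)$ does not decrease the ratio, and the ratio strictly increases when one
leaves a coordinate axis into the positive quadrant. There is thus a maximizer with $s,r>0$. This proves
that \eqref{eq:kappa} is attained, and that $\kappa_*=\max_a\kappa(a,b_a)$, where
\[
\kappa(a,b)=\max_{(s,r)\ne0}\bar q(s,r)/q_{a,b}(s,r).
\]
The number $\kappa(a,b)$ is the larger root of $\det(\kappa q_{a,b}-\bar q)=0$. After division by $\theta$,
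this equation reads
\begin{gather}
a\mu_x\kappa^2-F(a,b)\kappa+L_xL_y+L_{xy}^2=0,\label{eq:quad}\\
F(a,b)=L_y(\mu_x+\theta b^2g_a^2/a)+a(L_x+\theta L_{xy}^2)+2\theta bg_aL_{xy}\bar g .\nonumber
\end{gather}
Both roots are positive. Their product does not depend on $b$, and their sum is non-decreasing in $b$.
So $\kappa(a,b)$ is non-decreasing in $b$, and
\begin{equation}\label{eq:dominate}
\bar q\le\kappa_*\,q_{a,b}\qquad\text{for all }a\in[\mu_y,L_y],\ 0\le b\le b_a .
\end{equation}
Taking $a=\mu_y$ and $(s,r)=(1,0)$ or $(0,1)$ gives
\begin{equation}\label{eq:easy}
\kappa_*\ge K_1:=(L_x+\theta L_{xy}^2)/\mu_x,\qquad \kappa_*\ge\kappa_y>1 .
\end{equation}

\paragraph{Part a.}
The larger root is at most the sum $F(a,b_a)/(a\mu_x)$ of the two roots. We have $L_y/a\le\kappa_y$,
$b_ag_a/a\le\sqrt\nu$ and $\bar g\le\sqrt{L_y}$. Hence this sum is at most
\[
\kappa_y+\bigl(\theta\nu L_y+L_x+\theta L_{xy}^2+2\theta L_{xy}\sqrt{\nu L_y}\bigr)/\mu_x ,
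\]
which is the stated bound.

\paragraph{Part b.}
The upper bound follows from part a. Let $K_2=\theta\nu L_y/\mu_x$, so that $K=K_1+K_2+\kappa_y$.
If $\nu=0$ or $L_y<2\mu_y$, then $K_2\le2\nu/\mu_x\le2K_1$. Otherwise take $a=2\mu_y$ and $\chi=b_ag_a/a$
in \eqref{eq:kappa}. Since $b_a^2\ge\nu\mu_y$, we have $\chi^2\ge\nu/4$. The denominator is $\mu_x$, so
\eqref{eq:qbar} gives $\kappa_*\ge K_1+K_2/4$. In both cases $K_1+K_2\le4\kappa_*$, and $K\le5\kappa_*$
follows from \eqref{eq:easy}.

\paragraph{Part c.}
The upper bound follows from part a and $(1+\sqrt{1+1/\kappa_x})^2\le4+2/\kappa_x$. For the lower bound
take $a=L$, for which $b_a=L$, and $\chi=\bar g$. The ratio in \eqref{eq:kappa} is then
$2L(2L-\mu_y)/(\mu_x\mu_y)=4\kappa_x\kappa_y-2\kappa_x$. \qed

\section{Proof of Lemma \ref{lem:local}}
\label{app:local}

Choose a product chart which sends $p^*$ to $0$ and in which the metric at $p^*$ is the identity.
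We identify points and tangent vectors with their coordinates. Since $p^*$ is critical, no connection term
appears in the first-order expansion of the gradients:
\[
\delta(p)=Cx+By+o(\|p\|),\qquad \eta(p)=B^\top x-Ay+o(\|p\|).
\]
The map $\tilde B$ is continuous. By smoothness, $\cR_p(v)=p+v+O(\|v\|^2)$ and $\cT_vv=v+O(\|v\|^2)$,
uniformly for $p$ near $0$. So both choices in \eqref{eq:zeta} satisfy
\[
\zeta(p)=Cx+By+\theta B(B^\top x-Ay)+o(\|p\|),
\]
and $\xi(p)=-\gamma Np+o(\|p\|)$. The update of $(p,m)$ is therefore differentiable at $0$, with derivative
\[
J=\begin{pmatrix}I-\gamma N&\beta I\\-\gamma N&\beta I\end{pmatrix},\qquad
\det(zI-J)=\det\bigl((z-1)(z-\beta)I+z\gamma N\bigr).
\]
This gives \eqref{eq:roots}.

Suppose that the spectral radius of $J$ is at most $\rho<1$, and let $0<\epsilon<1-\rho$. We recall the
Ostrowski argument \cite[Section 10.1]{ortega1970}. There is a norm in which $J$ has operator norm at most
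$\rho+\epsilon/2$. By differentiability, on a small ball for this norm the update multiplies the norm of
$(p,m)$ by at most $\rho+\epsilon$. Finally $m(0)=0$, and near $p^*$ the distance $d(p,p^*)$ is comparable to
$\|p\|$. \qed

\section{Proof of Theorem \ref{thm:range}}
\label{app:range}

Write $\mu=\lambda_{\min}(A)$. Suppose that $N$ has an eigenvalue $-z$ with $\re z\ge0$, and let $(x,y)$ be
a complex eigenvector. The second block row gives $y=\tau(\tau A+zI)^{-1}B^\top x$. So $x\ne0$, and we
normalize $\|x\|=1$. Let $a_i$ be the eigenvalues of $A$, let $w_i\ge0$ be the squared moduli of the
coordinates of $B^\top x$ in an orthonormal eigenbasis, and let $c=x^*Cx$. Multiplying the first block row by
$x^*$, we get
\begin{equation}\label{eq:secular}
c+z+\sum_iw_i\frac{\tau+\theta z}{\tau a_i+z}=0 .
\end{equation}
Put $\theta_i=\min(\theta,1/a_i)$. The DSE property and \eqref{eq:range} give
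\[
s:=c+\sum_iw_i/a_i>0,\qquad s_\theta:=c+\sum_iw_i\theta_i>-\tau\mu .
\]

\paragraph{Real $z$.}
Let $\alpha_i=\tau a_i/(\tau a_i+z)$ and $\alpha=\tau\mu/(\tau\mu+z)$, so that $0<\alpha\le\alpha_i\le1$. Then
\[
\frac{\tau+\theta z}{\tau a_i+z}=\frac{\alpha_i}{a_i}+(1-\alpha_i)\theta
\ge\frac{\alpha_i}{a_i}+(1-\alpha_i)\theta_i\ge\frac{\alpha}{a_i}+(1-\alpha)\theta_i .
\]
The left side of \eqref{eq:secular} is thus at least $\alpha s+(1-\alpha)s_\theta+z$. Since
$(1-\alpha)\tau\mu\le z$, it is at least $\alpha s>0$. This is a contradiction.

\paragraph{Non-real $z$.}
Let $h_i=\tau w_i(1-\theta a_i)/|\tau a_i+z|^2$. Equation \eqref{eq:secular} becomes
\[
c+\theta\sum_iw_i+z+\sum_ih_i(\tau a_i+\bar z)=0 .
\]
Its imaginary part gives $\sum_ih_i=1$. Its real part then gives
\begin{equation}\label{eq:realpart}
c+2\re z+\tau\mu+\sum_i\bigl(\theta w_i+\tau h_i(a_i-\mu)\bigr)=0 .
\end{equation}
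If $\theta a_i\le1$, then $h_i\ge0$ and the $i$-th summand is at least $\theta w_i$. If $\theta a_i>1$, we use
$|\tau a_i+z|\ge\tau a_i$ and $0\le a_i-\mu\le a_i$ to get $\tau h_i(a_i-\mu)\ge-w_i(\theta-1/a_i)$.
In both cases the summand is at least $w_i\theta_i$. So the left side of \eqref{eq:realpart} is at least
$s_\theta+\tau\mu>0$, again a contradiction.

For $\beta=0$, the roots of \eqref{eq:roots} are $0$ and $1-\gamma\lambda$. We have $|1-\gamma\lambda|<1$
when $\gamma<2\re\lambda/|\lambda|^2$, so Lemma \ref{lem:local} applies. Finally, $\theta\ge1/\mu$ implies
$S_\theta=S>0$. \qed

\section{Proof of Theorem \ref{thm:rate}}
\label{app:rate}

We first replace $N$ by a symmetric matrix. We then bound this matrix uniformly over $\cG$, and deduce the
rates.

\subsection{Symmetrization of $N$}

Assume $A\ge\theta^{-1}I$, and let $G=(A-\theta^{-1}I)^{1/2}$. Define
\begin{equation}\label{eq:Q}
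Q(x,v)=\lb x,Cx\rb+\|v\|^2+\theta\|B^\top x-Gv\|^2 .
\end{equation}
We also write $Q$ for the symmetric matrix of this form. By \eqref{eq:ridge},
\begin{equation}\label{eq:schur}
\min_vQ(x,v)=\lb x,Sx\rb .
\end{equation}
The next lemma is a form of the Bramble--Pasciak symmetrization \cite{bramble1988}.

\begin{lemma}\label{lem:BP}
Let $\sigma=\tau/\theta$ and $D=\diag(I,\sigma^{-1}I)$. Then $N$ and $D^{-1}Q$ have the same characteristic
polynomial. In particular the eigenvalues of $N$ are real, and one of them is negative if $S$ has a negative
eigenvalue.
\end{lemma}

\begin{proof}
Set
\[
X=\begin{pmatrix}C+\theta BB^\top-\sigma I&-\theta BG\\-\tau B^\top&\tau G\end{pmatrix},\qquad
W=\begin{pmatrix}I&0\\0&G\end{pmatrix}.
\]
Since $I-\theta A=-\theta G^2$ and $\tau A=\sigma I+\tau G^2$, we have
\begin{equation}\label{eq:XW}
N=\sigma I+XW,\qquad D^{-1}Q=\sigma I+WX .
\end{equation}
The matrices $XW$ and $WX$ have the same characteristic polynomial, and $D^{-1}Q$ is similar to the
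symmetric matrix $D^{-1/2}QD^{-1/2}$. The last claim follows from \eqref{eq:schur}.
\end{proof}

\subsection{Spectral analysis of $N$}

\begin{lemma}\label{lem:radial}
For every triple in $\cG$ and all $x,v$,
\[
\kappa_*^{-1}\,\bar q(\|x\|,\|v\|)\le Q(x,v)\le\bar q(\|x\|,\|v\|).
\]
\end{lemma}

\begin{proof}
The upper bound follows from the triangle inequality, as $\|G\|\le\bar g$.

For the lower bound, write $x=\|x\|e$ and $v=\|v\|e'$ with unit vectors $e,e'$. Let
$a=\lb e',Ae'\rb\in[\mu_y,L_y]$, so that $\|Ge'\|=g_a$. By the Cauchy--Schwarz inequality, there are
$b\in[0,\|B^\top e\|]$ and a sign $\varsigma=\pm1$ with $\lb B^\top e,Ge'\rb=\varsigma bg_a$. Let
\[
c=\lb e,Ce\rb+\theta(\|B^\top e\|^2-b^2)\ge\mu_x-\nu .
\]
Expanding \eqref{eq:Q}, we find for all real $s,r$ that
\[
Q(se,\varsigma re')=q(s,r):=cs^2+r^2+\theta(bs-g_ar)^2 .
\]
By \eqref{eq:schur} and \eqref{eq:ridge}, $\mu_x\le\min_rq(1,r)=c+b^2/a$.

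We claim that $\bar q\le\kappa_*q$. If $b^2\le\nu a$, then $b\le b_a$ and $q\ge q_{a,b}$, so the claim follows
from \eqref{eq:dominate}. If $b^2>\nu a$, the intermediate value theorem gives $t\in[0,1)$ with
$t^2b^2=\nu(\mu_y+t^2g_a^2)$. Put $a'=\mu_y+t^2g_a^2$ and $b'=tb$. Then $g_{a'}=tg_a$, $b'^2=\nu a'$ and
$b'\le b_{a'}$. Moreover,
\[
q(s,r)\ge(\mu_x-\nu)s^2+r^2+\theta t^2(bs-g_ar)^2=q_{a',b'}(s,r).
\]
The claim again follows from \eqref{eq:dominate}.

The coefficient of $sr$ in $q$ is non-positive. Therefore
$Q(x,v)=q(\|x\|,\varsigma\|v\|)\ge q(\|x\|,\|v\|)$, which ends the proof.
\end{proof}

The next step replaces $\bar q$ by a diagonal form, without any loss in the constant. It uses that $\cG$ is
closed under direct sums.

\begin{lemma}\label{lem:diag}
For every triple in $\cG$ and all $x,v$,
\[
\kappa_*^{-1}\bigl(\Lambda_1\|x\|^2+\theta\Lambda_2\|v\|^2\bigr)\le Q(x,v)
\le\Lambda_1\|x\|^2+\theta\Lambda_2\|v\|^2 .
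\]
\end{lemma}

\begin{proof}
The upper bound follows from Lemma \ref{lem:radial}, \eqref{eq:qbar} and $2sr\le\chi_*s^2+r^2/\chi_*$.

Let $b_*=b_{a_*}$. The scalar triple $(a_*,b_*,\mu_x-b_*^2/a_*)$ is in $\cG$, and its form \eqref{eq:Q} is
$q_{a_*,b_*}$. Take its direct sum with the given triple. For $\epsilon\ge0$, apply Lemma \ref{lem:radial} to
this sum at the vectors $(1,\sqrt\epsilon\,x)$ and $(\chi_*,\sqrt\epsilon\,v)$:
\[
\kappa_*\bigl(q_{a_*,b_*}(1,\chi_*)+\epsilon Q(x,v)\bigr)\ \ge\
\bar q\Bigl(\sqrt{1+\epsilon\|x\|^2},\sqrt{\chi_*^2+\epsilon\|v\|^2}\Bigr).
\]
Equality holds at $\epsilon=0$, because $(a_*,\chi_*)$ is a maximizer in \eqref{eq:kappa}. We may thus compare
the right derivatives at $\epsilon=0$. By \eqref{eq:qbar}, this gives
\[
\kappa_*Q(x,v)\ge(L_x+\theta L_{xy}^2)\|x\|^2+\theta L_y\|v\|^2
+\theta L_{xy}\bar g\bigl(\chi_*\|x\|^2+\|v\|^2/\chi_*\bigr).
\]
The right side is $\Lambda_1\|x\|^2+\theta\Lambda_2\|v\|^2$.
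\end{proof}

For $\tau=\Lambda_1/\Lambda_2$ we have $\Lambda_1D=\diag(\Lambda_1I,\theta\Lambda_2I)$. Lemma \ref{lem:diag}
says that $(\Lambda_1/\kappa_*)D\le Q\le\Lambda_1D$. By Lemma \ref{lem:BP}, the eigenvalues of $N$ lie in
$\mathcal I=[\Lambda_1/\kappa_*,\Lambda_1]$.

\subsection{Convergence rates}

\paragraph{Part a.}
For $\lambda\in\mathcal I$ we have $|1-\gamma\lambda|\le(\kappa_*-1)/(\kappa_*+1)$. Apply
Lemma \ref{lem:local}.

\paragraph{Part b.}
Since $(1+\rho_*)^2/\kappa_*=(1-\rho_*)^2$, every $\lambda\in\mathcal I$ satisfies
$(1-\rho_*)^2\le\gamma\lambda\le(1+\rho_*)^2$. Hence $1+\beta-\gamma\lambda=2\rho_*u$ for some $u\in[-1,1]$, and
both roots of \eqref{eq:roots} have modulus $\rho_*$. Apply Lemma \ref{lem:local}.

\paragraph{Part c.}
The linearization is now exact. So $p(t)-p^*=P_t(N)(p(0)-p^*)$, where $P_{-1}=P_0=1$ and
\[
P_{t+1}(\lambda)=(1+\beta-\gamma\lambda)P_t(\lambda)-\beta P_{t-1}(\lambda).
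\]
With $u$ as above, $P_t(\lambda)=\rho_*^t(U_t(u)-\rho_*U_{t-1}(u))$, where $U_t$ is the Chebyshev polynomial of
the second kind. Since $|U_t|\le t+1$ on $[-1,1]$, we get $|P_t|\le(2t+1)\rho_*^t$ on $\mathcal I$.

The number $\sigma=\tau\mu_y$ is an eigenvalue of $N$ for the scalar triple $(\mu_y,0,\mu_x)\in\cG$, so
$\sigma\in\mathcal I$. Let $\hat P_t(\lambda)=(P_t(\lambda)-P_t(\sigma))/(\lambda-\sigma)$. Markov's inequality
states that a polynomial $P$ of degree $t$ satisfies
$\max_{\mathcal I}|P'|\le2t^2|\mathcal I|^{-1}\max_{\mathcal I}|P|$. With the mean value theorem, it gives
$|\hat P_t|\le2t^2(2t+1)\rho_*^t/|\mathcal I|$ on $\mathcal I$. From \eqref{eq:XW} and
$(XW)^j=X(WX)^{j-1}W$, we obtain
\[
P_t(N)=P_t(\sigma)I+XD^{-1/2}\,\hat P_t\bigl(D^{-1/2}QD^{-1/2}\bigr)\,D^{1/2}W .
\]
The argument of $\hat P_t$ is symmetric with spectrum in $\mathcal I$. The norms of $X$, $W$ and $D^{\pm1/2}$
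are bounded in terms of the six parameters. Hence $\|P_t(N)\|\le c_{\cG}(t+1)^3\rho_*^t$. \qed

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We build a game in $\cG$ whose coordinates are arranged in levels. The equilibrium decays by a factor
$\rho_*$ per level, and a round reveals only one level. We write $\kappa,\rho,\chi$ for
$\kappa_*,\rho_*,\chi_*$, and $b_*=b_{a_*}$.

\subsection{The hard game}

Set
\[
(c_+,b_+,g_+)=(\mu_x-b_*^2/a_*,\ b_*,\ g_{a_*}),\qquad (c_-,b_-,g_-)=(L_x,\ L_{xy},\ -\bar g),
\]
and $q_\pm(s,r)=c_\pm s^2+r^2+\theta(b_\pm s-g_\pm r)^2$. Then $q_+=q_{a_*,b_*}$ and $q_-=\bar q$. Both forms
are at least $\mu_xs^2$. By \eqref{eq:dominate} the form $\kappa q_+-q_-$ is non-negative, and it vanishes at
$(1,\chi)$. So its gradient vanishes there. With $u_\pm=\theta(b_\pm-g_\pm\chi)$, this means
\begin{equation}\label{eq:stat}
c_-+b_-u_-=\kappa(c_++b_+u_+),\qquad \chi-g_-u_-=\kappa(\chi-g_+u_+).
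\end{equation}

Let $n\ge T$. Define $E_\pm:\R^n\to\R^{n+1}$ by $(E_\pm x)_j=(x_j\pm x_{j-1})/2$ for $1\le j\le n+1$, with the
convention $x_0=x_{n+1}=0$. Then $(E_\pm^\top w)_j=(w_j\pm w_{j+1})/2$, and
\begin{equation}\label{eq:parseval}
\|E_+x\|^2+\|E_-x\|^2=\|x\|^2 .
\end{equation}
The players are $x\in\R^n$ and $y=(y_+,y_-)\in\R^{n+1}\times\R^{n+1}$. We take
\[
B^\top=\begin{pmatrix}b_+E_+\\b_-E_-\end{pmatrix},\quad
\Gamma=\begin{pmatrix}g_+E_+\\g_-E_-\end{pmatrix},\quad
A=\mu_yI+\Gamma\Gamma^\top,\quad
C=c_+E_+^\top E_++c_-E_-^\top E_- .
\]

This triple is in $\cG$. Indeed, \eqref{eq:parseval} gives $\|B\|\le L_{xy}$, $\|\Gamma\|\le\bar g$ and
$c_+I\le C\le c_-I$, with $c_+\ge\mu_x-\nu$. By \eqref{eq:ridge} and \eqref{eq:parseval},
\[
\lb x,Sx\rb=\min_{v\in\R^n}\sum_\pm\sum_{j=1}^{n+1}q_\pm\bigl((E_\pm x)_j,(E_\pm v)_j\bigr)
\ge\mu_x\sum_\pm\|E_\pm x\|^2=\mu_x\|x\|^2 .
\]
In particular the matrix $H=\bigl(\begin{smallmatrix}C&B\\B^\top&-A\end{smallmatrix}\bigr)$ is invertible.

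We say that the coordinates $x_j,y_{+,j},y_{-,j}$ have level $j$. Let $\cX_t$ and $\cY_t$ be the spaces of
vectors $x$ and $y$ supported on levels at most $t$. The maps $E_\pm$ raise the highest level by at most one,
and the maps $E_\pm^\top$ do not raise it. Hence
\begin{equation}\label{eq:chain}
B^\top\cX_{t-1}+A\cY_{t-1}\subset\cY_t,\qquad C\cX_{t-1}+B\cY_t\subset\cX_t .
\end{equation}

\subsection{Its equilibrium}

For $0\le j\le n+1$ let $\omega_j=\rho^j-\rho^{2n+2-j}$, so that $\omega_{n+1}=0$. Define $p^\circ=(x^\circ,y^\circ)$ by
\[
x^\circ_j=\omega_j\quad(1\le j\le n),\qquad
y^\circ_{\pm,j}=u_\pm\,\frac{\omega_j\pm\omega_{j-1}}2\quad(1\le j\le n+1).
\]

\begin{lemma}\label{lem:source}
The vector $h=Hp^\circ$ is supported on level $1$.
\end{lemma}

\begin{proof}
For $1\le j\le n$ put $\pi_{\pm,j}=(2\omega_j\pm(\omega_{j-1}+\omega_{j+1}))/4$. We have
$\rho+\rho^{-1}=2(\kappa+1)/(\kappa-1)$ and $\omega_{j-1}+\omega_{j+1}=(\rho+\rho^{-1})\omega_j$. Therefore
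\begin{equation}\label{eq:pi}
\pi_{+,j}+\pi_{-,j}=\omega_j,\qquad \pi_{+,j}+\kappa\pi_{-,j}=0 .
\end{equation}
Moreover $(E_\pm^\top y^\circ_\pm)_j=u_\pm\pi_{\pm,j}$ for $1\le j\le n$, and
$(E_\pm^\top E_\pm x^\circ)_j=\pi_{\pm,j}$ for $2\le j\le n$. By \eqref{eq:stat} and \eqref{eq:pi}, for
$2\le j\le n$,
\[
(Cx^\circ+By^\circ)_j=\sum_\pm(c_\pm+b_\pm u_\pm)\pi_{\pm,j}=(c_++b_+u_+)(\pi_{+,j}+\kappa\pi_{-,j})=0 .
\]
In the same way, for $1\le j\le n$,
\[
(\chi x^\circ-\Gamma^\top y^\circ)_j=\sum_\pm(\chi-g_\pm u_\pm)\pi_{\pm,j}=0 .
\]
So $\Gamma^\top y^\circ=\chi x^\circ$, and
\[
(B^\top x^\circ-Ay^\circ)_\pm=(b_\pm-g_\pm\chi)E_\pm x^\circ-\mu_yy^\circ_\pm
=\mu_y(u_\pm E_\pm x^\circ-y^\circ_\pm).
\]
This vector vanishes at all levels $j\ge2$.
\end{proof}

The level-$j$ part of $p^\circ$ is $\rho^j\phi(\rho^{-1})-\rho^{2n+2-j}\phi(\rho)$, where
\[
\phi(z)=\bigl(1,\ u_+(1+z)/2,\ u_-(1-z)/2\bigr)\ne0
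\]
does not depend on $n$. The second terms, over all levels, form a vector of norm $O(\rho^n)$.
Let $p^\circ_{>t}$ be the part of $p^\circ$ on the levels larger than $t$. For fixed $t\ge0$, its norm tends to
$\rho^{t+1}\|\phi(\rho^{-1})\|/\sqrt{1-\rho^2}$ as $n\to\infty$. We fix $n\ge T$ so large that
\begin{equation}\label{eq:tail}
\|p^\circ_{>t}\|\ge(1-\epsilon)\rho^t\|p^\circ\|,\qquad0\le t\le T .
\end{equation}
We then multiply $p^\circ$ and $h$ by a common factor so that $\|p^\circ\|=\Delta$, and set
$f_0(p)=\frac12\lb p,Hp\rb-\lb h,p\rb$.

\subsection{Arbitrary deterministic algorithms}

By translation, assume $p(0)=0$. Let $d_0=2n+2+(4k+1)T$. For matrices $U\in\R^{d_1\times n}$ and
$V\in\R^{d_2\times(2n+2)}$ with orthonormal columns, let
\[
f(x,y)=f_0(U^\top x,V^\top y)+\frac{\mu_x}2\|x-UU^\top x\|^2-\frac{\mu_y}2\|y-VV^\top y\|^2 .
\]
Its triple is a direct sum of $(A,B,C)$ and of the uncoupled blocks $\mu_xI$ and $\mu_yI$, so it is in $\cG$.
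Its unique critical point is $p^*=(Ux^\circ,Vy^\circ)$, and its gradients are
\begin{align}
\eta(x,y)&=V\bigl[\nabla_yf_0(U^\top x,V^\top y)+\mu_yV^\top y\bigr]-\mu_yy,\label{eq:etaUV}\\
\delta(x,y)&=U\bigl[\nabla_xf_0(U^\top x,V^\top y)-\mu_xU^\top x\bigr]+\mu_xx .\label{eq:deltaUV}
\end{align}

We choose the columns while the algorithm runs. In round $t$, once the queries of step 1 are fixed, we choose
the two columns of $V$ of level $t$. Once the queries of step 2 are fixed, we choose the column of $U$ of level
$t$. After the output $p(T)$, we choose all the remaining columns. Each new column is a unit vector
orthogonal to the earlier columns of its matrix. It is also orthogonal to the corresponding component of every
point, direction and output named so far. The algorithm names at most $(4k+1)T$ such vectors, so the
dimensions allow these choices.

We check that each answer depends only on the columns already chosen. A point or direction $(x,y)$ in step 1 of
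round $t$ has $U^\top x\in\cX_{t-1}$ and $V^\top y\in\cY_{t-1}$, whatever the later choices are.
By \eqref{eq:chain} and Lemma \ref{lem:source}, the bracket in \eqref{eq:etaUV} lies in $\cY_t$. So the answer
involves only columns of $U$ of level at most $t-1$ and columns of $V$ of level at most $t$. In step 2 we have
$U^\top x\in\cX_{t-1}$ and $V^\top y\in\cY_t$, so the bracket in \eqref{eq:deltaUV} lies in $\cX_t$.
The directional derivatives are given by the same formulas with $h=0$. Thus all the answers are those of the
final function $f$, and the deterministic algorithm, when run on $f$, produces the same outputs.

Finally, $p(t)$ is orthogonal to all columns of level larger than $t$. Hence
$\|p(t)-p^*\|\ge\|p^\circ_{>t}\|$, and \eqref{eq:tail} completes the proof. \qed

\end{document}
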